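# A short proof of strong convergence of a viscosity iteration for common zeros of finitely many accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Pan proved that the viscosity iteration built from a convex combination of resolvents converges strongly to a common zero of finitely many accretive operators. In their theorem the operators have a common zero and satisfy a range condition, and the space is strictly convex and reflexive with a weakly continuous duality mapping. We give a short, self-contained proof in the same setting, based on two applications of one subgradient inequality. Asymptotic regularity is not needed, so both summability assumptions on the parameters can be dropped: it suffices that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$.

**Keywords:** Accretive operator, resolvent, viscosity iteration, weakly continuous duality mapping, strong convergence.

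**2020 MSC:** 47H06, 47H09, 47J25.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $K\subset E$ is nonempty, closed and convex. A mapping $f:K\to K$ is a *contraction* with coefficient $\alpha\in(0,1)$ if it is $\alpha$-Lipschitz. A possibly multivalued operator $A$ in $E$ has domain $D(A)$, range $R(A)$ and zero set $N(A)=A^{-1}(0)$. It is *accretive* if, whenever $w\in Av$ and $w'\in Av'$, some $j\in E^*$ satisfies

$$\langle v-v',j\rangle=\|v-v'\|^2=\|j\|^2,\qquad \langle w-w',j\rangle\ge0 .$$

This implies $\|v-v'\|\le\|(v+rw)-(v'+rw')\|$ for $r>0$. Hence, under the *range condition*

$$\operatorname{cl}D(A)\subset K\subset\bigcap_{r>0}R(I+rA),\tag{1.1}$$

the resolvent $J_r^A=(I+rA)^{-1}$ is a nonexpansive self-mapping of $K$. It fixes every zero of $A$, and $(x-J_r^Ax)/r\in AJ_r^Ax$ for $x\in K$.

Kim and Xu [7] and Xu [14] approximated a zero of one operator by

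$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{r_n}^Ax_n.\tag{1.2}$$

Following the viscosity method of Moudafi [10], Chen and Zhu [5] replaced the anchor $u$ by $f(x_n)$. Finite families were treated by Zegeye and Shahzad [15], Cho and Qin [6], and Qing and Lv [11].

Wang, Li and Pan [13] took positive weights $a_1,\dots,a_l$ with sum one and considered

$$\begin{cases}y_n=S_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\qquad\text{where } S_r=\sum_{i=1}^la_iJ_r^{A_i}.\tag{1.3}$$

Their main result [13, Theorem 3.1] concerns accretive operators that satisfy (1.1) and have a common zero, in a strictly convex reflexive space with a weakly continuous duality mapping. It gives strong convergence to a common zero when

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\inf_nr_n>0,\tag{1.4}$$

and

$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty.\tag{1.5}$$

(In their list of conditions, $r_n$ is printed as $\gamma_n$.) Their proof first derives $\|x_{n+1}-x_n\|\to0$ from (1.5) and the resolvent identity. It also uses a description of the fixed points of $S_r$, a demiclosedness principle, a convergence theorem for the implicit viscosity path, and a lemma on recursive inequalities. Chancelier's unified treatment of such iterations [4] likewise passes through asymptotic regularity.

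A second approach is available when $E$ is uniformly convex and has a uniformly Gâteaux differentiable norm. For such spaces, Aoyama and Toyoda [1] showed that (1.4) is the only restriction on the parameters needed for (1.2); see also Saejung [12]. They use the strong nonexpansiveness of resolvents, in the sense of Bruck and Reich [3], and Maingé's idea [9] of examining the steps at which the distance to the expected limit fails to decrease. In the spaces of [13], however, resolvents need not be strongly nonexpansive (Remark 3.4).

We show that a weak-convergence substitute for this property does hold in those spaces, and that the same short computation places the weak limit in the common zero set (Lemma 2.2). Together with Maingé's idea, this proves the theorem of [13] without (1.5). The only outside tools are the contraction principle, weak compactness in reflexive spaces, and dominated convergence.

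## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The space $E$ is *strictly convex* if $\|x\|=\|y\|=\|x+y\|/2$ forces $x=y$. A *gauge* is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Its duality mapping is

$$J_\varphi(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|\varphi(\|x\|),\ \|x^*\|=\varphi(\|x\|)\}.$$

We assume from now on that $J_\varphi$ is *weakly continuous*, that is, single-valued and sequentially continuous from the weak to the weak\* topology. Rescaling the functional $j$ shows that an accretive operator $A$ satisfies

$$\langle w-w',J_\varphi(v-v')\rangle\ge0\qquad(w\in Av,\ w'\in Av').$$

If $E$ is strictly convex, then $J_\varphi$ is injective. Indeed, $J_\varphi(x)=J_\varphi(y)$ gives $\|x\|=\|y\|$, and evaluating this functional at $x+y$ gives $\|x+y\|=2\|x\|$.

Put $G(x)=\int_0^{\|x\|}\varphi(t)\,dt$. Since $\varphi$ is increasing,

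$$G(x)-G(y)\ge\varphi(\|y\|)(\|x\|-\|y\|)\ge\langle x-y,J_\varphi(y)\rangle.\tag{2.1}$$

The first lemma is a form of an identity of Lim and Xu [8].

**Lemma 2.1.** *If $J_\varphi$ is weakly continuous, then it is the Gâteaux derivative of $G$, and $x_n\rightharpoonup x$ implies*

$$G(x_n+a)-G(x_n+b)\to G(x+a)-G(x+b)\qquad(a,b\in E).$$

*Proof.* By (2.1), the quotient $(G(x+th)-G(x))/t$ lies between $\langle h,J_\varphi(x)\rangle$ and $\langle h,J_\varphi(x+th)\rangle$. The latter is continuous in $t$, which proves the first assertion. The second follows by dominated convergence from

$$G(x_n+a)-G(x_n+b)=\int_0^1\langle a-b,J_\varphi(x_n+b+t(a-b))\rangle\,dt.\qquad\square$$

**Lemma 2.2.** *Let $E$ be strictly convex and reflexive, with $J_\varphi$ weakly continuous. Let $A_1,\dots,A_l$ be accretive operators satisfying (1.1), let $S_r$ be as in (1.3), and let $p\in F:=\bigcap_iN(A_i)$. Suppose that $\{x_n\}$ is any sequence in $K$ with $x_n\rightharpoonup x$, that $r_n\ge\varepsilon>0$, and that*

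$$\|x_n-p\|-\|S_{r_n}x_n-p\|\to0.$$

*Then $x\in F$ and $S_{r_n}x_n\rightharpoonup x$.*

*Proof.* Note that $x\in K$, as $K$ is closed and convex. Fix $i$ and put $u_n=J_{r_n}^{A_i}x_n$. No resolvent increases the distance to $p$, so $\{u_n\}$ is bounded and

$$0\le a_i\big(\|x_n-p\|-\|u_n-p\|\big)\le\|x_n-p\|-\|S_{r_n}x_n-p\|\to0.$$

Hence $G(x_n-p)-G(u_n-p)\to0$. By reflexivity, it suffices to take an arbitrary weakly convergent subsequence, still written $u_n\rightharpoonup u$, and prove that $u=x$ and $0\in A_ix$.

Let $w\in A_iv$ and $h\in E$. Since $(x_n-u_n)/r_n\in A_iu_n$, accretivity and (2.1) give

$$\langle h+r_nw,J_\varphi(u_n-v)\rangle\le\langle h+x_n-u_n,J_\varphi(u_n-v)\rangle\le G(x_n-v+h)-G(u_n-v).$$

Subtract the null sequence $G(x_n-p)-G(u_n-p)$ on the right and apply Lemma 2.1. This yields

$$\limsup_{n\to\infty}\langle h+r_nw,J_\varphi(u_n-v)\rangle\le\big[G(x-v+h)-G(x-p)\big]-\big[G(u-v)-G(u-p)\big].\tag{2.2}$$

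First take $v=p$ and $w=0$. Then (2.2) reads

$$\langle h,J_\varphi(u-p)\rangle\le G(x-p+h)-G(x-p)\qquad(h\in E).$$

Thus $J_\varphi(u-p)$ is a subgradient of $G$ at $x-p$, so it equals the derivative $J_\varphi(x-p)$. Injectivity gives $u=x$.

Next take $h=0$, $v=J_1^{A_i}x$ and $w=x-v\in A_iv$. Since $u=x$, the right side of (2.2) is zero, while $\langle w,J_\varphi(u_n-v)\rangle\to\|w\|\varphi(\|w\|)$. As $r_n\ge\varepsilon$, this forces $w=0$. Therefore $v=x$ and $0\in A_ix$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $E$ be a strictly convex reflexive Banach space with a weakly continuous duality mapping $J_\varphi$. Let $K\subset E$ be nonempty, closed and convex, and let $f:K\to K$ be a contraction with coefficient $\alpha$. Let $A_1,\dots,A_l$ be accretive operators satisfying (1.1), with $F=\bigcap_iN(A_i)\ne\emptyset$, and let $a_i>0$ with $\sum_ia_i=1$. Suppose that*

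(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$r_n\ge\varepsilon>0$ for all $n$.*

*Then, for every $x_0\in K$, the sequence (1.3) converges strongly to a point $q\in F$ satisfying*

$$\langle f(q)-q,J_\varphi(p-q)\rangle\le0\qquad(p\in F).\tag{3.1}$$

*Proof.*

**Step 1. Boundedness.** Fix $p_0\in F$ and $R\ge\max\{\|x_0-p_0\|,\ \|f(p_0)-p_0\|/(1-\alpha)\}$. The closed convex set $B=\{x\in K:\|x-p_0\|\le R\}$ is invariant under $f$ and under every $S_r$. So $x_n,y_n\in B$, and

$$\|x_{n+1}-y_n\|=\alpha_n\|f(x_n)-y_n\|\le2R\alpha_n.\tag{3.2}$$

**Step 2. Some $q\in F$ satisfies (3.1).** We use Browder's approximation argument [2]; compare [6, 14]. The contraction principle gives $z_n\in B$ with

$$z_n=\alpha_nf(z_n)+(1-\alpha_n)S_1z_n.$$

For this step, pass to a subsequence with $z_n\rightharpoonup q$. Since $\|z_n-S_1z_n\|\le2R\alpha_n\to0$, Lemma 2.2 with constant parameter $1$ gives $q\in F$. For $p\in F$ we have $\|S_1z_n-p\|\le\|z_n-p\|$, and therefore

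$$\langle f(z_n)-z_n,J_\varphi(z_n-p)\rangle=\frac{1-\alpha_n}{\alpha_n}\langle z_n-S_1z_n,J_\varphi(z_n-p)\rangle\ge0.\tag{3.3}$$

Taking $p=q$ and using $\|f(z_n)-f(q)\|\le\alpha\|z_n-q\|$, we get

$$(1-\alpha)\|z_n-q\|\varphi(\|z_n-q\|)\le\langle f(q)-q,J_\varphi(z_n-q)\rangle\to0.$$

Thus $z_n\to q$ in norm. Since $J_\varphi$ is odd, passing to the limit in (3.3) gives (3.1).

**Step 3. A descent inequality.** Put $d_n=\|x_n-q\|$ and $c=(1-\alpha)/2$. We claim that, for each $\delta>0$,

$$d_{n+1}\le\max\{\delta,(1-c\alpha_n)d_n\}\qquad\text{for all large }n.\tag{3.4}$$

Suppose instead that the inequality fails for all $n$ in an infinite set $M$. Write

$$x_{n+1}-q=\big[\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(y_n-q)\big]+\alpha_n(f(q)-q).$$

For $n\in M$, the norm of the bracket is at most

$$(1-2c\alpha_n)d_n\le(1-c\alpha_n)^2d_n\le(1-c\alpha_n)d_{n+1}.$$

Pairing with $J_\varphi(x_{n+1}-q)$, rearranging and dividing by $\alpha_n$, we obtain

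$$\langle f(q)-q,J_\varphi(x_{n+1}-q)\rangle\ge c\,d_{n+1}\varphi(d_{n+1})\ge c\,\delta\varphi(\delta)\qquad(n\in M).\tag{3.5}$$

Also, by (3.2), along $M$ we have

$$0\le d_n-\|y_n-q\|\le d_n-d_{n+1}+2R\alpha_n\le(cd_n+2R)\alpha_n\to0.$$

Choose a subsequence of $M$ along which $x_n\rightharpoonup p$. Lemma 2.2 gives $p\in F$ and $y_n\rightharpoonup p$ along this subsequence, and hence $x_{n+1}\rightharpoonup p$ by (3.2). Now (3.5) yields $\langle f(q)-q,J_\varphi(p-q)\rangle>0$, contrary to (3.1). This proves (3.4).

**Step 4. Convergence.** If the inequality in (3.4) holds for all $n\ge m$, induction gives

$$d_n\le\max\Big\{\delta,\ d_m\prod_{k=m}^{n-1}(1-c\alpha_k)\Big\}\qquad(n>m).$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Hence $\limsup_nd_n\le\delta$ for every $\delta>0$, that is, $x_n\to q$. $\square$

Recall that an accretive operator $A$ is *m-accretive* if $R(I+rA)=E$ for all $r>0$.

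**Corollary 3.2.** *Theorem 3.1 remains true if (1.1) is replaced by the assumption that each $A_i$ is m-accretive with $D(A_i)\subset K$.*

*Proof.* Since $K$ is closed, this assumption implies (1.1). $\square$

**Remark 3.3.** Theorem 3.1 contains [13, Theorem 3.1]. It also allows, for instance, $\alpha_n=(2+(-1)^n)/(n+4)$ and oscillating or unbounded $r_n\ge\varepsilon$.

The proof in [13] rests on six lemmas, five of them quoted from elsewhere. What we need from two of them, the Lim–Xu identity and the convergence of the implicit path, is proved in Lemma 2.1 and Step 2. Our Lemma 2.2 takes the place of the demiclosedness principle, the description of the fixed points of $S_r$, and the whole estimate of $\|x_{n+1}-x_n\|$. The resolvent identity and the lemma on recursive inequalities are not used. Inequality (3.4) also avoids the auxiliary index sequence and the case distinction of the method in [1, 9].

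Lemma 2.2 is specific to resolvents. We do not claim that the summability condition on $\{\alpha_n\}$ can be removed from the variant for arbitrary nonexpansive mappings in [13, Corollary 3.3].

**Remark 3.4.** The conclusion of Lemma 2.2 cannot be improved to $\|x_n-S_{r_n}x_n\|\to0$, which is the property used in the uniformly convex case. Let $E$ be the $\ell^2$-sum of the planes $(\mathbb R^2,\|\cdot\|_k)$, $k\ge2$. This space is strictly convex and reflexive. Its duality mapping for $\varphi(t)=t$ acts plane by plane, so it is weakly continuous.

Take $K=E$, $l=1$ and $p=0$, and let $A$ act on each plane by $(s,t)\mapsto(0,t)$. Then $A$ is m-accretive, and $J_1^A$ acts by $(s,t)\mapsto(s,t/2)$. If $x_k$ is the vector $(1,1)$ in the $k$-th plane, then $x_k\rightharpoonup0$, and both $\|x_k\|$ and $\|J_1^Ax_k\|$ tend to $1$. Nevertheless, $\|x_k-J_1^Ax_k\|=1/2$ for every $k$.
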